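# Synthesis of a communication network under many scenarios by generalized potentials: a (1+ε)-approximation in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linear synthesis problem for the Gale supply and demand model with $m$ arcs and $l$ explicitly listed scenarios. For a feasible instance we construct a design that serves every scenario exactly and costs at most $1+\varepsilon$ times the optimum, together with potentials certifying this bound. The algorithm solves $O(\varepsilon^{-1}\log^7(3lm/\varepsilon))$ one-scenario problems per scenario, whatever the magnitudes of the data. For rational coefficients and integer demands and initial capacities, its expected time is $N/\varepsilon$ up to polylogarithmic factors, where $N\le lm$ is the total size of the scenarios. The result is approximate. We show that solving the problem exactly for two scenarios would decide an arbitrary system of linear inequalities over the unit cube.

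**Key-Words:** supply and demand problem, network synthesis, undefined factors, method of potentials, decomposition, area convexity.

## 1 Introduction

The method of potentials solves a transportation problem and certifies its answer by numbers attached to the nodes. Kosorukov [1] extended it to network synthesis in the supply and demand model of Gale [2]. In this model a resource $x_j$ invested in arc $j$ gives it capacity $b_j+a_jx_j$. The demands must be met from one source with the least total resource. Several producers are represented by arcs leaving the source.

The main result of [1] is that the method terminates finitely when the data are known. When they depend on an undefined factor with $l$ values, one investment must serve all $l$ scenarios. For this case [1] applies Dantzig–Wolfe decomposition to the dual problem. Each iteration solves one-scenario problems, and no bound on the number of iterations is given.

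With one scenario the problem is a minimum cost flow problem, and much more than finiteness is now known. There are strongly polynomial algorithms [3], polynomial primal simplex rules [4], and, for integer data, almost-linear [5] and near-linear [6] algorithms. We claim nothing new for that case. We extend near-linear solvability to any number of scenarios, at the price of a relative error $\varepsilon$ and a factor $1/\varepsilon$ in the time.

For several scenarios the best results known to us are the following.

- General linear programming [7] gives high accuracy, with a time bound that is at least quadratic in the size of the problem.
- Price-directive decomposition [8] depends quadratically on $1/\varepsilon$. So does the near-linear algorithm of Young [9] for fractional facility location, which is a special case.
- Near-linear time with the factor $1/\varepsilon$ is known for explicit covering programs [10, 11]. These are the instances with two nodes.
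- The closest work is that of Chen, Graur and Sidford [12]. They approximate directed $l$-commodity flows in time $m^{1+o(1)}l/\varepsilon$, and the dual of our problem has the same coupling constraints. Their method rests on a mixed $\ell_{q,p}$ norm, whose overhead is subpolynomial but, as far as we know, not polylogarithmic.

Our outer iteration and the product term of our regularizer come from Sherman's area convexity [13]. From [12] we take two ideas: an extra term that keeps the total loads small, and a sequential pass through the blocks that charges for the accumulated change. Exponential charges of this kind are familiar from online routing [14].

Our contribution is a regularizer for which each pass reduces the error by an inverse polylogarithmic fraction and needs only linear one-scenario problems. We also recover an exactly feasible design from this dual process.

## 2 Problem Formulation

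The network has source $0$ and a set $\Gamma$ of $m$ arcs. Arc $j$ goes from $n_1(j)$ to $n_2(j)$. Scenario $k\in\{1,\dots,l\}$ has nonnegative real data $a_j^k$, $b_j^k$ and $d_i^k$. The problem is

$$
\begin{aligned}
&\min\ |x|,\qquad |x|=\sum_{j\in\Gamma}x_j,\\
&\sum_{j:\,n_2(j)=i}y_j^k-\sum_{j:\,n_1(j)=i}y_j^k=d_i^k,\qquad i\ne0,\\
&0\le y_j^k\le b_j^k+a_j^kx_j,\quad x_j\ge0,\qquad j\in\Gamma,\ k=1,\dots,l.
\end{aligned}\tag{1}
$$

We call $x$ a *design*. Problem (11) of [1] is the case where all scenarios have the same demands. It permits surplus deliveries, but these can be removed along paths from the source.

Let $\Gamma_k$ be the set of arcs with $a_j^k+b_j^k>0$. Put $m_k=|\Gamma_k|$ and $N=\sum_km_k$. Arcs outside $\Gamma_k$ are ignored in scenario $k$. After discarding unused arcs and empty scenarios, we have $l,m\le N\le lm$.

We assume that (1) is feasible, which holds exactly when each scenario is feasible separately. Its value is denoted by $\mathrm{Opt}$. For $x\ge0$, let $\mathrm{Opt}(x)$ be the value of the *residual problem*, in which $b_j^k$ is replaced by $b_j^k+a_j^kx_j$. This is the least cost of completing $x$ to a feasible design.

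For potentials $\lambda$ with $\lambda_0=0$, write

$$
\tau_j(\lambda)=\lambda_{n_2(j)}-\lambda_{n_1(j)},\qquad
H_k(\lambda)=\sum_{i\neq 0}d_i^k\lambda_i-\sum_jb_j^k\tau_j(\lambda)^+,
$$

where $t^+=\max(t,0)$. The problem dual to (1) is

$$
\max\sum_kH_k(\lambda^k),\qquad \sum_ka_j^k\tau_j(\lambda^k)^+\le1,\quad j\in\Gamma. \tag{2}
$$

Potentials satisfying these constraints are *admissible*. Their value in (2) is a lower bound for $\mathrm{Opt}$.

A *deterministic problem* is problem (1) with $l=1$, solved together with its dual. This is the problem treated by the method of [1]. It is equivalent to minimum cost flow from one source with nonnegative costs:

- Arc $j$ becomes a free arc of capacity $b_j$ and, if $a_j>0$, a parallel uncapacitated arc of cost $1/a_j$.
- Conversely, an arc of capacity $u$ and cost $c$ becomes two consecutive arcs with $(a,b)=(0,u)$ and $(1/c,0)$. The second is omitted if $c=0$.

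An infinite capacity may be replaced by any number exceeding the total demand. An acyclic optimal flow does not saturate such an arc, so the optimal potentials are unaffected.

*Theorem 1.* Let (1) be feasible, let $0<\varepsilon\le1$, and put $\Lambda=\ln(3lm/\varepsilon)$. There is an algorithm, using no randomness, that finds a feasible solution $(x,y)$ of (1) and admissible potentials with

$$
|x|\le(1+\varepsilon)\sum_kH_k(\lambda^k).
$$

For each $k$ it solves $O(\varepsilon^{-1}\Lambda^7)$ deterministic problems with $O(m_k\Lambda)$ arcs. Its remaining work is $O(N\varepsilon^{-1}\Lambda^8)$ arithmetic operations, comparisons and evaluations of $\exp$ and $\ln$.

The algorithm divides the unit price of each arc among the scenarios and repeatedly revises this division.

## 3 Problem Solution

*Definition 1.* Let $W$ be the set of arrays $w=(w_j^k)$ with $0\le w_j^k\le2$, and $w_j^k=0$ for $j\notin\Gamma_k$. The *load* of arc $j$ is $L_j(w)=\sum_kw_j^k$. For a vector $v\ge0$ put

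$$
h_k(v)=\max\{H_k(\lambda):a_j^k\tau_j(\lambda)^+\le v_j\text{ for all }j\},
$$

and let $h(w)=\sum_kh_k(w^k)$.

*Statement 1.* Each $h_k$ is continuous, concave, nonnegative, nondecreasing and positively homogeneous. Moreover:

1) If all loads of $w$ are at most 1, the potentials defining $h(w)$ are admissible, so $h(w)\le\mathrm{Opt}$.

2) For every $x\ge0$ there is $w\in W$ with loads at most 1 and $\mathrm{Opt}(x)\le h(w)-\sum_jx_jL_j(w)$.

*Proof.* By duality, $h_k(v)$ is the minimum of $\sum_jv_jx_j$ over the designs serving scenario $k$. This is a minimum of finitely many linear functions with nonnegative coefficients, which gives the listed properties. Part 1 is immediate.

For part 2, take optimal potentials of the residual problem and put $w_j^k=a_j^k\tau_j(\lambda^k)^+$. Then $\mathrm{Opt}(x)=\sum_kH_k(\lambda^k)-\sum_jx_jL_j(w)$, and $H_k(\lambda^k)\le h_k(w^k)$. ∎

The next statement describes the basic step.

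*Statement 2.* Let $\alpha\ge0$. For $j\in\Gamma_k$, let $f_j$ be convex and piecewise linear on $[0,2]$ with at most $R$ pieces. Then minimizing $\sum_jf_j(v_j)-\alpha h_k(v)$ over $[0,2]^{\Gamma_k}$ reduces to one deterministic problem with $O(Rm_k)$ arcs.

*Proof.* For $\alpha=0$ the variables separate. Otherwise divide by $\alpha$, so that we may assume $\alpha=1$. We omit the index $k$ on the data.

The function $g_j(t)=\min\{f_j(s):t\le s\le2\}$ is convex, nondecreasing and piecewise linear. Hence

$$
g_j(t)=g_j(0)+\sum_i\beta_{ji}(t-t_{ji})^+
$$

with at most $R$ terms and $\beta_{ji},t_{ji}\ge0$. By the definition of $h_k$, our problem is equivalent to

$$
\max\Big\{H_k(\lambda)-\sum_jg_j\big(a_j\tau_j(\lambda)^+\big):\ a_j\tau_j(\lambda)\le2\Big\}. \tag{3}
$$

From $\lambda$ we recover $v_j$ by minimizing $f_j$ on $[a_j\tau_j(\lambda)^+,2]$. An additive error in (3) gives at most the same error for $v$.

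The dual of a minimum cost flow problem maximizes $\sum_id_i\lambda_i-\sum_eu_e(\tau_e-c_e)^+$, where $u_e=\infty$ imposes $\tau_e\le c_e$. Up to a constant, (3) is this dual when arc $j$ is replaced by the following parallel arcs:

- one arc of capacity $b_j$ and cost 0;
- if $a_j>0$, arcs of capacities $a_j\beta_{ji}$ and costs $t_{ji}/a_j$;
- if $a_j>0$, one uncapacitated arc of cost $2/a_j$.

This flow problem is feasible because scenario $k$ is feasible. ∎

The algorithm consists of *stages*. A stage receives a positive bound $V\ge\mathrm{Opt}$ and an accuracy $0<\zeta\le1/4$. Within a stage we divide $b$ and $d$ by $V$, so that $\mathrm{Opt}\le1$. Statement 1 then gives $0\le h_k(w^k)\le2$ on $W$. Set

$$
\rho=\lceil2\ln(lm/\zeta)\rceil+30,\quad
\theta=\frac1{12\rho^2},\quad C=\frac{18}\theta,\quad
\sigma=\frac\theta{96},\quad\delta=\frac\zeta{24}.
$$

Let $T$ be the power of two with $3300\rho^3/\zeta\le T<6600\rho^3/\zeta$. Since $3\ln\rho\le\rho/2$ and $\ln26400<15$, we have $4lmT\le e^\rho$.

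On $[0,2]$ define

$$
\varphi(t)=t+\frac{(t+1/l)\ln(1+lt)-t}{\rho}.
$$

Then $\varphi(0)=0$, $1\le\varphi'\le2$ and $\varphi''(t)=1/(\rho(t+1/l))$. Put

$$
A_j(w)=\sum_k\varphi(w_j^k),\qquad D_j(w,v)=\sum_k|w_j^k-v_j^k|.
$$

Thus $L_j\le A_j\le2L_j$ and $|A_j(w)-A_j(v)|\le2D_j(w,v)$. We call $w$ *light* if all its loads are at most $\rho$.

*Statement 3.* Let $\kappa(t,t')=(t'-t)^2/(4\rho(t+t'+1/l))$. For $t,t'\in[0,2]$ and $0\le s\le1/2$,

$$
\varphi(t+s(t'-t))-\varphi(t)\le s\big[\varphi(t')-\varphi(t)-\kappa(t,t')\big]. \tag{4}
$$

If $w$ and $v$ are light, then

$$
\sum_k\kappa(w_j^k,v_j^k)\ge\theta D_j(w,v)^2. \tag{5}
$$

*Proof.* Between $t$ and $t'$ we have $\varphi''\ge1/(\rho(t+t'+1/l))$. So $\varphi$ lies below its chord by at least $2s(1-s)\kappa\ge s\kappa$, which is (4). Inequality (5) follows from the Cauchy–Schwarz inequality and $\sum_k(w_j^k+v_j^k+1/l)\le3\rho$. ∎

Let $X$ be the unit simplex with coordinates in $\Gamma\cup\{\circ\}$. The coordinate $\circ$ represents unspent resource. Sums over $j$, including $|x|$, run over $\Gamma$ unless stated otherwise. For $u=(x,w)$ and $u'=(x',w')$ in $X\times W$, define

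$$
J(u)=|x|-h(w),\qquad
\omega(u,u')=\sum_j\big(x'_jL_j(w)-x_jL_j(w')\big),
$$

$$
r(u)=\sum_jx_jA_j(w)+C\sum_{j\in\Gamma\cup\{\circ\}}x_j\ln x_j+\frac1m\sum_je^{A_j(w)}.
$$

The function $J$ is convex, and $\omega$ is bilinear and skew-symmetric. A point $(x,w)$ is called light if $w$ is light.

*Definition 2.* An *auxiliary function* on $X\times W$ is a function

$$
F(u)=r(u)+\alpha\big(J(u)-\omega(\bar u,u)\big),
$$

where $0\le\alpha\le T$ and $\bar u=(\bar x,\bar w)\in X\times W$. We write $F^0=\min_xF(x,0)$.

*Statement 4.* We have $F^0-\min F\le2lT$. If $F(x,w)\le F^0+1$, then $e^{A_j(w)}\le4lmT$ for all $j$, and $w$ is light.

*Proof.* Dropping nonnegative terms and using $h\le2l$, we get

$$
F(x,w)-F(x,0)\ge\frac1m\sum_j\big(e^{A_j(w)}-1\big)-2lT.
$$

Since $F(x,0)\ge F^0$, both bounds follow. Finally, $L_j\le A_j\le\ln(4lmT)\le\rho$. ∎

The next statement is area convexity [13], restricted to light points.

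*Statement 5.* If $u_1,u_2,u_3$ are light and $u$ is their mean, then

$$
\sum_{i=1}^3r(u_i)-3r(u)\ge\tfrac13\big[\omega(u_1,u_2)+\omega(u_2,u_3)+\omega(u_3,u_1)\big].
$$

*Proof.* By skew-symmetry, the right side equals $\omega(u_1-u,u_2-u)$. The exponential terms of $r$ and the entropy term at $\circ$ are convex, so they may be discarded.

Fix an arc and omit its index. Let $x_i,A_i$ be its values at $u_i$, and let $x,A$ be its values at $u$. If $x=0$, the arc contributes zero to both sides. Otherwise put $\xi_i=x_i-x$, and let $D_i$ be the distance $D$ on this arc between the $w$-components of $u_i$ and $u$.

Divide (4) by $s$ and let $s\to0$. This gives

$$
\varphi(t')-\varphi(t)\ge\varphi'(t)(t'-t)+\kappa(t,t').
$$

On summing over the three points, the linear terms cancel. So (5) gives $\sum_i(A_i-A)\ge\theta\sum_iD_i^2$. Consequently,

$$
\sum_ix_iA_i-3xA=x\sum_i(A_i-A)+\sum_i\xi_i(A_i-A)
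\ge\sum_i\big(\theta xD_i^2-2|\xi_i|D_i\big).
$$

Since $x_i\le3x$, the entropy contributes at least $C\sum_i\xi_i^2/(6x)=3\sum_i\xi_i^2/(\theta x)$. Also $2|\xi_i|D_i\le\theta xD_i^2/2+2\xi_i^2/(\theta x)$. The total contribution of the arc is therefore at least

$$
\sum_i\Big(\frac{\theta xD_i^2}2+\frac{\xi_i^2}{\theta x}\Big)\ge|\xi_2|D_1+|\xi_1|D_2.
$$

This bounds its contribution to $\omega(u_1-u,u_2-u)$. ∎

We now show how to minimize an auxiliary function $F$. Let $(x^*,w^*)$ be a minimizer. It is light by Statement 4. For fixed $w$, the best $x\in X$ is given by

$$
\frac{x_j}{x_\circ}=\exp\Big(-\frac{A_j(w)+\alpha(1-L_j(\bar w))}{C}\Big),\qquad j\in\Gamma. \tag{6}
$$

*Statement 6.* If $w$ is light and $x$ is given by (6), then

$$
F(x,w^*)\le\min F+\theta\sum_jx_jD_j(w,w^*)^2.
$$

*Proof.* Put $K_j=x_j^*\ln(x_j^*/x_j)-x_j^*+x_j\ge0$ and $D_j=D_j(w,w^*)$. By (6), $F(x^*,w)-F(x,w)=C\sum_{j\in\Gamma\cup\{\circ\}}K_j$. The only term of $F$ involving both $x$ and $w$ is $\sum_jx_jA_j(w)$. Hence

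$$
F(x,w^*)-F(x^*,w^*)\le\sum_j\big(2|x_j^*-x_j|D_j-CK_j\big).
$$

Taylor's formula gives $K_j\ge(x_j^*-x_j)^2/(2\max(x_j,x_j^*))$.

If $x_j^*\le2x_j$, then $CK_j\ge(x_j^*-x_j)^2/(\theta x_j)$, so the $j$-th term is at most $\theta x_jD_j^2$.

If $x_j^*>2x_j$, then $K_j\ge(x_j^*-x_j)/4$. Since $D_j\le2\rho$ and $C\ge16\rho$, the term is nonpositive. ∎

A *sweep* starts from $w$ and the corresponding $x$ from (6), with $F(x,w)\le F^0+1$. Put $\pi_j=e^{A_j(w)}/m$, so that $1/m\le\pi_j\le4lT$. Define $\chi(z)=e^{2z}-1-2z$ and

$$
S_k(v^k)=-\alpha\big(h_k(v^k)-h_k(w^k)\big)
+\sum_j\Big[\alpha\bar x_j(v_j^k-w_j^k)+(x_j+\pi_j)\big(\varphi(v_j^k)-\varphi(w_j^k)\big)\Big].
$$

For $v\in W$ and $s_j=A_j(v)-A_j(w)$, we have

$$
F(x,v)-F(x,w)=\sum_kS_k(v^k)+\sum_j\pi_j(e^{s_j}-1-s_j).
$$

Since $|s_j|\le2D_j(w,v)$, it follows that

$$
\sum_kS_k(v^k)\le F(x,v)-F(x,w)\le\sum_kS_k(v^k)+\sum_j\pi_j\chi\big(D_j(w,v)\big). \tag{7}
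$$

Set $\gamma=\sigma\delta/(8l)$ and $z_j^0=0$. An integer $B$ will be fixed below. For $k=1,\dots,l$ perform the following operations.

1. For $j\in\Gamma_k$, form the convex function
$$
\begin{aligned}
f_j(t)={}&\alpha\bar x_j(t-w_j^k)+(x_j+\pi_j)\big(\varphi(t)-\varphi(w_j^k)\big)\\
&+2\pi_j\big[\chi(z_j^{k-1}+|t-w_j^k|)-\chi(z_j^{k-1})\big].
\end{aligned}
$$
2. Let $\hat f_j\ge f_j$ be its piecewise linear interpolant. The knots are $0$, $2$, $w_j^k$, and those points $w_j^k\pm2^{-i}$, $0\le i\le B$, that lie in $[0,2]$.
3. By Statement 2, find $v^k$ minimizing
$$
\sum_j\hat f_j(v_j^k)-\alpha\big(h_k(v^k)-h_k(w^k)\big). \tag{8}
$$
An additive error $\gamma$ is allowed.
4. Put $z_j^k=z_j^{k-1}+|v_j^k-w_j^k|$.

At the end, replace $w$ by $v$ and recompute $x$ from (6).

To choose $B$, we bound the slopes of the functions $f_j$. Expression (8) vanishes at $w^k$, so it is at most $\gamma$ at $v^k$. Adding over the first $k$ scenarios gives

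$$
\sum_{i\le k}S_i(v^i)+2\sum_j\pi_j\chi(z_j^k)\le1.
$$

Each $|S_i|$ is at most $e^{O(\rho)}$, and $\pi_j\ge1/m$. Thus $\chi(z_j^k)$, and hence $\chi'(z_j^k+2)$, is at most $e^{O(\rho)}$. All $f_j$ and $\hat f_j$ therefore have a common Lipschitz bound $G=e^{O(\rho)}$, independent of $B$. Fix $B=O(\rho)$ with $2mG2^{-B}\le\gamma$.

*Statement 7.* A sweep satisfies

$$
F(x,v)-\min F\le(1-\sigma)\big(F(x,w)-\min F\big)+\sigma\delta/4. \tag{9}
$$

Starting from $w=0$, we obtain a point with $F\le\min F+\delta/2$ after $O(\rho^3)$ sweeps.

*Proof.* Write $D_j=D_j(w,w^*)\le2\rho$ and $z_j=z_j^l=D_j(w,v)$. In (8) we compare $v^k$ with $w^k+\sigma(w^{*k}-w^k)$.

Fix $j,k$ and put $\Delta=w_j^{*k}-w_j^k$. By (4) and convexity of $\chi$, for $0\le s\le2\sigma$ we have $f_j(w_j^k+s\Delta)\le sR_j^k$, where

$$
\begin{aligned}
R_j^k={}&\alpha\bar x_j\Delta+(x_j+\pi_j)\big[\varphi(w_j^{*k})-\varphi(w_j^k)-\kappa(w_j^k,w_j^{*k})\big]\\
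&+2\pi_j|\Delta|\,\chi'(z_j+2\sigma D_j).
\end{aligned}
$$

If $\sigma|\Delta|\ge2^{-B}$, then $w_j^k+\sigma\Delta$ lies between two knots of the form $w_j^k+s\Delta$ with $0\le s\le2\sigma$. Our bound is linear in $s$, so $\hat f_j(w_j^k+\sigma\Delta)\le\sigma R_j^k$. If $\sigma|\Delta|<2^{-B}$, the Lipschitz bound gives the same inequality with an error of at most $2G2^{-B}$.

Sum over $j$ and $k$, using $f_j\le\hat f_j$, concavity of $h_k$, and (5):

$$
\begin{aligned}
\sum_kS_k(v^k)+2\sum_j\pi_j\chi(z_j)\le{}&
\sigma\sum_kS_k(w^{*k})-\sigma\theta\sum_j(x_j+\pi_j)D_j^2\\
&+\sum_j2\pi_j\sigma D_j\chi'(z_j+2\sigma D_j)+2l\gamma.
\end{aligned}\tag{10}
$$

Let $z\ge0$ and $0\le s\le1/16$. Then

$$
\chi'(z+2s)=e^{4s}\chi'(z)+2(e^{4s}-1)\le2\chi'(z)+16s.
$$

Also $\chi'(z)=2\chi(z)+4z$, $\chi(z)\ge2z^2$ and $16sz\le z^2+64s^2$. Therefore

$$
2s\chi'(z+2s)\le8s\chi(z)+16sz+32s^2\le\chi(z)+96s^2.
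$$

Apply this with $s=\sigma D_j\le1/16$, for which $96s^2=\sigma\theta D_j^2$. Inequality (10) becomes

$$
\sum_kS_k(v^k)+\sum_j\pi_j\chi(z_j)
\le\sigma\Big[\sum_kS_k(w^{*k})-\theta\sum_jx_jD_j^2\Big]+\frac{\sigma\delta}4.
$$

By (7), the left side is at least $F(x,v)-F(x,w)$. By (7) and Statement 6, the bracket is at most $\min F-F(x,w)$. This proves (9).

By induction, the error after $n$ sweeps is at most $(1-\sigma)^n(F^0-\min F)+\delta/4$. In particular, the condition $F\le F^0+1$ holds before every sweep. By Statement 4, $n=\lceil\sigma^{-1}\ln(8lT/\delta)\rceil=O(\rho^3)$ suffices. ∎

A stage now applies the iteration of [13]. Put $F_0=r$. For $t=0,\dots,T-1$:

1. Find $p$ minimizing $F_t$ within $\delta$.
2. Find $q_{t+1}$ minimizing $F_t+\frac13(J-\omega(p,\cdot))$ within $\delta$.
3. Put $F_{t+1}=F_t+\frac16(J-\omega(q_{t+1},\cdot))$.

All these functions are auxiliary, so Statement 7 applies to them. The next statement is expressed in the original units.

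*Statement 8.* A stage uses $O(\rho^6/\zeta)$ deterministic problems per scenario. It yields a design $\tilde x$ and admissible potentials of value $P$ such that

$$
|\tilde x|\le V,\qquad |\tilde x|+2\,\mathrm{Opt}(\tilde x)\le P+\zeta V. \tag{11}
$$

In particular, $\mathrm{Opt}(\tilde x)\le\zeta V$ and $\mathrm{Opt}\le P+\zeta V$.

*Proof.* The count follows from Statement 7. We again take $V=1$.

Fix $t$, write $q=q_{t+1}$, and let $u$ minimize $F_{t+1}$. The points $p,q,u$ are light by Statement 4. Since $F_t-r$ is convex, Statement 5 gives

$$
F_t(p)+F_t(q)+F_t(u)\ge3\min F_t+\tfrac13\big[\omega(p,q)+\omega(q,u)+\omega(u,p)\big].
$$

The choices of $p$ and $q$ give $F_t(p)\le\min F_t+\delta$ and

$$
F_t(q)\le F_t(u)+\tfrac13\big[J(u)-J(q)+\omega(p,q)+\omega(u,p)\big]+\delta.
$$

Substituting these bounds and dividing by two, we obtain

$$
\min F_{t+1}\ge\min F_t+\tfrac16J(q_{t+1})-\delta.
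$$

Let $\tilde u=(\tilde x,\tilde w)$ be the mean of $q_1,\dots,q_T$. Summation and convexity of $J$ show that, for every $u=(x,w)$,

$$
J(\tilde u)-J(u)+\omega(\tilde u,u)\le\frac{6(r(u)-\min r)}T+6\delta. \tag{12}
$$

Choose $w$ to be twice the array supplied by part 2 of Statement 1 for $\tilde x$. Its loads are at most 2, so $r(u)\le4+e^4$. Also $\min r\ge-C\ln(m+1)\ge-216\rho^3$. Thus $r(u)-\min r\le275\rho^3$, and the right side of (12) is at most $3\zeta/4$.

Put $M=\max(1,\max_jL_j(\tilde w))$. If $M>1$, let $x$ be the unit vector at an arc of load $M$. Otherwise let it be the unit vector at $\circ$. The left side of (12) is then at least

$$
|\tilde x|+2\,\mathrm{Opt}(\tilde x)-h(\tilde w)+M-1.
$$

Since $h(\tilde w/M)\le\mathrm{Opt}\le1$, homogeneity gives $h(\tilde w)\le h(\tilde w/M)+M-1$. Hence

$$
|\tilde x|+2\,\mathrm{Opt}(\tilde x)\le h(\tilde w/M)+3\zeta/4.
$$

One more deterministic problem per scenario, with costs $\tilde w_j^k/(Ma_j^k)$, gives admissible potentials of value $P\ge h(\tilde w/M)-\zeta/4$. This proves (11), since $\tilde x\in X$. The last two claims follow from $P\le\mathrm{Opt}\le|\tilde x|+\mathrm{Opt}(\tilde x)$. ∎

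*Proof of Theorem 1.* For each scenario, find a design serving it at no more than twice its own least cost. Call the sum of these designs a *separate solution*. It is feasible and costs at most $2l\,\mathrm{Opt}$. Let $V$ be its cost. If $V=0$, return it with zero potentials.

First we improve the bound $V$. Run a stage with $\zeta=1/4$. If $P<V/4$, then $\mathrm{Opt}<V/2$, so halve $V$ and repeat. After at most $\log_2(2l)$ halvings we have $\mathrm{Opt}\le V\le4\,\mathrm{Opt}$.

Next run a stage with $\zeta=\varepsilon/32$. Keep its design $x^0$ and its potentials, of value $P$. Then

$$
|x^0|\le P+\zeta V,\qquad \mathrm{Opt}(x^0)\le\zeta V.
$$

Moreover, $V\le4\,\mathrm{Opt}\le4P+V/8$, so $V\le8P$.

It remains to make the design feasible. For $i=1,\dots,\lceil\log_4(2l)\rceil$, run a stage with accuracy $1/4$ and bound $V_i=4^{1-i}\zeta V$ on the current residual problem. Add its output to the design. By Statement 8, this costs at most $V_i$ and leaves a residual optimum of at most $V_{i+1}$.

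The final residual optimum is at most $\zeta V/(2l)$. Add a separate solution of that problem. It costs at most $\zeta V$ and also supplies the flows $y^k$. The resulting feasible design costs at most

$$
P+\zeta V\left(1+\tfrac43+1\right)\le P+32\zeta P=(1+\varepsilon)P.
$$

There is one stage of accuracy $\varepsilon/32$ and there are $O(\Lambda)$ stages of constant accuracy. In all of them $\rho=O(\Lambda)$. A sweep needs $O(NB)$ operations besides its deterministic problems. The stated bounds follow. ∎

For the running time we use [6, Theorem 2.1]. Consider a feasible minimum cost flow problem with $n$ nodes and $m'$ arcs, whose capacities, costs and demands are integers of absolute value at most $U_0$. That theorem finds an integer optimal flow and integer optimal potentials in expected time $O((n+m')\log^{O(1)}(n+U_0))$.

*Theorem 2.* Let (1) be feasible and $0<\varepsilon\le1$. Suppose that $b_j^k,d_i^k$ are integers at most $U$, where $U\ge2$, and that each $a_j^k$ is a ratio of integers at most $U$. Then the output of Theorem 1 can be computed in expected time

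$$
O\big(N\varepsilon^{-1}\log^{O(1)}(NU/\varepsilon)\big).
$$

*Proof.* We first make $a$ integral. Let $Z$ be the least power of two with $Z\ge8U/\varepsilon$, and put $\hat a=\lfloor Za\rfloor$ coordinatewise. Then $\hat a\le Za\le(1+\varepsilon/4)\hat a$. Solve the problem for $\hat a$ with accuracy $\varepsilon/2$. Multiplying its design by $Z$ and its potentials by $Z/(1+\varepsilon/4)$ gives the required output.

We may thus assume that all data are integers and that $\varepsilon$ is a power of two. Call a number *short* if it has $O(\log(NU/\varepsilon))$ binary digits before and after the point. We keep the data of all flow problems short.

*Separate solutions.* Round each cost $1/a_j^k$ up to a power of two. Let $x_j$ be this cost times the flow on the corresponding paid arc. This gives a short design within the permitted factor 2. The initial $V$, if positive, is at least $1/U$. Hence all stage bounds are short, and their reciprocals are polynomial in $NU/\varepsilon$.

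*Costs.* In the other flow problems, round costs down to multiples of $2^{-s}$. Some optimal flow for the rounded costs is acyclic, so the optimum falls by at most $2^{-s}m\sum_id_i^k$. The resulting potentials remain feasible for the unrounded dual, and their value there is no smaller.

*Sweeps.* Round each $v_j^k$ up to a multiple of $2^{-B}$. Since $h_k$ is nondecreasing, this increases (8) by at most $mG2^{-B}\le\gamma/2$. Distinct knots are then at least $2^{-B}$ apart. The vector (6) and the slopes of $\hat f_j$ can therefore be evaluated to within $2^{-s}$ in polylogarithmic time per entry.

Either $\alpha=0$ or $\alpha\ge1/6$. Replace the slopes used in Statement 2 by short approximations, taking running maxima to preserve convexity. This changes (8) by $O(mT2^{-s})$. In the original units, the capacities $Va_j^k\beta_{ji}$ are now short.

*Stage outputs.* After minimizing an auxiliary function, round the coordinates $x_j$, $j\in\Gamma$, down to short numbers with error $O(2^{-s})$. Assign the remainder to $x_\circ$. As a function of $x$, $F$ consists of $C$ times the entropy term and an affine function with coefficients at most $e^{O(\rho)}$. So $F$ changes by at most $e^{O(\rho)}s2^{-s}$.

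A suitable $s=O(\log(NU/\varepsilon))$ puts all these errors within the allowances already made: $\gamma$ in (8), $\delta/2$ after Statement 7, and $\zeta/4$ in computing $P$. Since $T$ is a power of two, the output designs and residual capacities are short, with a uniform bound on their lengths.

Scale each flow problem to integers and apply [6]. Summing its time bound over the problems counted in Theorem 1 proves the theorem. ∎

For example, take $b=0$ and $a_j=1/c_j$, where the $c_j\le U$ are positive integer costs. Let scenario $k$ have unit demand at the $k$-th terminal. Then (1) is the flow relaxation of the directed Steiner tree problem.

Fractional facility location is obtained from arcs joining the source to the facilities, present in every scenario, and arcs joining the facilities to client $k$, present only in scenario $k$. Here $N$ is twice the number of facility–client pairs. For these data Theorem 2 replaces the factor $\varepsilon^{-2}$ of [9] by $\varepsilon^{-1}$.

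## 4 The problem with two scenarios

We now show why an exact counterpart of Theorem 2 would be a result about general linear programming. Analogous statements for two-commodity flows are due to Itai [15] and to Ding, Kyng and Zhang [16].

Let $Q$ be a real matrix with $K$ nonzero entries and no zero row or column, and let $c$ be a vector. Put

$$
\|Q\|=\sum_{p,i}|Q_{pi}|,\qquad E(\xi)=\sum_p\big(c_p-(Q\xi)_p\big)^+.
$$

*Theorem 3.* In $O(K)$ operations one can construct an instance of (1) with $l=2$, $O(K)$ arcs and the same demands in both scenarios, for which

$$
\mathrm{Opt}=\|Q\|+\min_{0\le\xi\le1}E(\xi).
$$

Every feasible solution $(x,y)$ yields a point $0\le\xi\le1$ with $E(\xi)\le|x|-\|Q\|$.

*Proof.* For every nonzero $Q_{pi}$, create an arc $e_{pi}$ with its own endpoints and with $b^1=b^2=0$, $a^1=1/|Q_{pi}|$, $a^2=1$. Every other arc is present in only one scenario. Give each column $i$ a node of demand 1. Give each row $p$ a node of demand

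$$
c'_p=\Big(c_p+\sum_{i:\,Q_{pi}<0}|Q_{pi}|\Big)^+.
$$

In scenario 1, join the source to column node $i$ by two internally disjoint paths. The first contains the arcs $e_{pi}$ with $Q_{pi}>0$, and the second those with $Q_{pi}<0$. The connecting arcs have $a=0$ and $b=1$. If necessary, add to each path one arc with $b=0$ and a suitable $a>0$, so that both paths cost $\sum_p|Q_{pi}|$ per unit of flow. Supply the row nodes by direct arcs of sufficient fixed capacity.

In scenario 2, join the source to the tail of each $e_{pi}$, and join its head to row node $p$. These arcs have $a=0$ and $b=c'_p$. Supply the column nodes directly.

A flow of scenario 1 is determined by the amounts $\xi_i\in[0,1]$ on the first paths. The least design carrying it costs exactly $\|Q\|$. On the arcs $e_{pi}$ of row $p$, this design spends

$$
(Q\xi)_p+\sum_{i:\,Q_{pi}<0}|Q_{pi}|\ \ge 0.
$$

Scenario 2 is served exactly when the expenditure on these arcs is at least $c'_p$ for every $p$. The least additional cost is therefore $E(\xi)$. Both assertions follow. ∎

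In particular, $\mathrm{Opt}=\|Q\|$ exactly when $Q\xi\ge c$ has a solution in the unit cube.

## 5 Conclusion

The linear synthesis problem with finitely many scenarios can be solved to relative accuracy $\varepsilon$ with $O(\varepsilon^{-1}\log^7(3lm/\varepsilon))$ deterministic problems per scenario. No master linear program is needed. The design is exactly feasible, and generalized potentials certify its cost.

For the rational data of Theorem 2, the expected time is near-linear in the size of the input and in $1/\varepsilon$. Up to logarithmic factors, this matches for arbitrary networks the bound of [10, 11] for networks with two nodes. Exact optimization is not obtained, and by Theorem 3 it contains general systems of linear inequalities as soon as there are two scenarios.
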